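\documentclass[oneside,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsthm,amsmath,amssymb,booktabs,enumitem}
\usepackage[margin=2.5cm]{geometry}
\usepackage[round]{natbib}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\sB}{\mathsf{B}}
\newcommand{\sS}{\mathsf{S}}
\newcommand{\sN}{\mathsf{N}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bt}{\boldsymbol\theta}
\newcommand{\OP}{\mathcal{O}_{\mathbb{P}}}
\newtheorem{theo}{Theorem}
\newtheorem{coro}{Corollary}
\newtheorem{lem}{Lemma}
\setlist[enumerate]{label=\textit{\roman*}.}
\allowdisplaybreaks

\title{Optimal kernels for goodness-of-fit tests\\ with directional and linear random variables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

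\begin{abstract}
The Epanechnikov kernel minimizes the asymptotic mean of the integrated squared error of a kernel density estimator. We ask which directional-linear kernel minimizes its asymptotic variance or, equivalently, maximizes the local power of the associated goodness-of-fit test for a given bias. Among nonincreasing kernels, the answer is the flat kernel in every dimension $d$. Among all nonnegative kernels, the flat one is optimal only for $d=1$, and the uniform distribution on the \emph{boundary} of a ball is optimal exactly when $d\geq5$. For $d=2,3,4$ the flat kernel is at least $96.9\%$ efficient. On the sphere, the two optima also minimize the exact finite sample variance under uniformity, for all small bandwidths. Tests attaining the optimal power are given. Relative to them, the efficiency of the usual von Mises kernel decays like $(64/(27e))^{d/4}$.
\end{abstract}

\section{Introduction}

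Kernel methods require the choice of a bandwidth and of a kernel. For density estimation the second choice is well understood: the asymptotic mean of the Integrated Squared Error (ISE) is smallest for the kernel of \cite{Epa69}. With data on the $q$-dimensional sphere, where kernel estimation goes back to \cite{HWC87}, the von Mises kernel is the default, and its efficiency for estimation has been examined by \cite{GM24}.

Tests depend on the fluctuations of the ISE around its mean. These were described by \cite{BR73} and \cite{Hall84} for linear variables and by \cite{ZW01} for directional ones. \cite{GCG15} obtained the Central Limit Theorem (CLT) in the directional-linear and directional-directional settings, and derived from it independence and goodness-of-fit tests. Their directional kernel is an arbitrary nonincreasing function, which enters the limit variances through a triple integral. They evaluate this integral for the von Mises kernel. It is natural to ask which kernel makes it smallest, and whether anything is lost by requiring monotonicity.

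The closest earlier result is due to \cite{GH91}, who showed that the uniform kernel maximizes the local power of the Bickel--Rosenblatt test on the real line. The optimality of the Daniell kernel in \cite{Hong96} is its counterpart for spectral tests. We know of no solution in dimension larger than one. The quantity to be minimized is the $L^2$ norm of a self-convolution. \cite{White22} studied it for functions on an interval, and \cite{Nembe26} mentions, without pursuing it, the version on an interval with a fixed second moment. \cite{JLPP19} considered a related maximization problem in $\R^d$, whose first variation involves a threefold convolution, as does ours.

We show that the result of \cite{GH91} extends to every dimension for nonincreasing kernels, and to no dimension larger than one for general kernels. From dimension five on, the general optimum is a hollow kernel, with all its mass at one distance from the datum. By convex duality, both optimality statements reduce to inequalities for the density of a random walk with three unit steps. We prove these inequalities starting from a hypergeometric formula of \cite{BSV16}. In dimensions two to four we bound the unrestricted minimum closely, but do not find the minimizer explicitly.

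Section \ref{sec:back} derives the criterion, and Section \ref{sec:opt} gives its minimizers, together with an exact version on the sphere. Tests based on the optimal kernels are studied in Section \ref{sec:test}, and Section \ref{sec:eff} compares efficiencies. The main results are proved in Appendix \ref{ap:main}, using the lemmas of Appendix \ref{ap:lem}.

\section{Background}
\label{sec:back}

Write $\Omega_q$ for the unit sphere of $\R^{q+1}$, $\omega_q$ for its area, and $R(\varphi)=\int\varphi^2$. Given a sample $(\bX_1,Z_1),\ldots,(\bX_n,Z_n)$ from a density $f$ on $\Omega_q\times\R$, the directional-linear estimator is
\[
\hat f_{h,g}(\bx,z)=\frac{c_{h,q}(L)}{ng}\sum_{i=1}^nL\Big(\frac{1-\bx^T\bX_i}{h^2}\Big)K\Big(\frac{z-Z_i}{g}\Big),
\]
with $c_{h,q}(L)$ a normalizing constant. The relevant moments of the kernels are $\mu_2(K)=\int z^2K(z)\,dz$,
\[
\lambda_q(L)=2^{\frac q2-1}\omega_{q-1}\int_0^\infty L(r)r^{\frac q2-1}\,dr,\qquad
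b_q(L)=\frac{\int_0^\infty L(r)r^{\frac q2}\,dr}{\int_0^\infty L(r)r^{\frac q2-1}\,dr}.
\]
Let $k_L(\bu)=L(\|\bu\|^2/2)/\lambda_q(L)$. This is a density on $\R^q$ with covariance matrix $(2b_q(L)/q)\bI_q$. For $q\geq2$, polar coordinates give
\begin{align*}
R(k_L*k_L)=\frac{2^{\frac{3q}2-3}\omega_{q-1}\omega_{q-2}^2}{\lambda_q(L)^4}\int_0^\infty r^{\frac q2-1}\bigg\{&\int_0^\infty\int_{-1}^1\rho^{\frac q2-1}(1-t^2)^{\frac{q-3}2}\\
&\times L(\rho)L\big(r+\rho-2t\sqrt{r\rho}\big)\,dt\,d\rho\bigg\}^2dr.
\end{align*}
This is the directional factor of the constant $\sigma^2$ in Theorem 1 of \cite{GCG15}, and the same holds for $q=1$. Thus $\sigma^2=R(f)R(k_L*k_L)R(K*K)$.

By a \emph{kernel} on $\R^d$ we mean a probability measure $\mu$ for which $\Sigma(\mu)=\int\bu\bu^T\mu(d\bu)$ is finite and nonsingular. With $\hat\mu$ its characteristic function, define
\begin{equation}
V(\mu)=(2\pi)^{-d}\int_{\R^d}|\hat\mu|^4,\qquad J(\mu)=\{\det\Sigma(\mu)\}^{1/2}\,V(\mu).\label{eq:J}
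\end{equation}
Then $V(\mu)=R(\mu*\mu)$ if $\mu*\mu$ has a square integrable density, and $V(\mu)=\infty$ otherwise. The functional $J$ is invariant under invertible linear maps and multiplicative over product measures. The estimator above corresponds to $d=q+1$ and $\mu=k_L\otimes K$. A joint kernel $LK$ that is not a product corresponds to the density proportional to $LK(\|\bu\|^2/2,v)$.

Rescaling a kernel amounts to changing the bandwidth, so kernels must be compared on a common scale. In the spirit of \cite{MN88}, we use $\bar h=(2b_q(L)/q)^{1/2}h$ and $\bar g=\mu_2(K)^{1/2}g$. Estimators with the same $(\bar h,\bar g)$ have the same leading bias. In these units, the asymptotic variance of the ISE in Theorem 1 of \cite{GCG15} is
\begin{equation}
\frac1n\mathbb{V}\mathrm{ar}\big[\bar h^2\nabla^2_\bx f(\bX,Z)+\bar g^2\partial_z^2f(\bX,Z)\big]+\frac{2R(f)J(\mu)}{n^2\bar h^q\bar g},\label{eq:var}
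\end{equation}
where $\nabla_\bx^2$ is the spherical Laplacian. By homogeneity, the infimum of \eqref{eq:var} over the bandwidths depends on the kernel only through the factor $J(\mu)^{4/(d+4)}$. Likewise, by their Theorem 5, the level $\alpha$ goodness-of-fit test of $f_0$ has limiting power
\begin{equation}
\Phi\bigg(\frac{R(\Delta)}{\{2R(f_0)J(\mu)\}^{1/2}}-z_\alpha\bigg)\quad\text{against}\quad f_0+n^{-1/2}(\bar h^q\bar g)^{-1/4}\Delta,\label{eq:pow}
\end{equation}
where $\Phi$ is the standard normal distribution function and $\Phi(z_\alpha)=1-\alpha$. Both criteria lead to minimizing $J$. For given $(\bar h,\bar g)$, the sample size needed to reach a given power is proportional to $J^{1/2}$, so we call $\{J(\mu')/J(\mu)\}^{1/2}$ the \emph{efficiency} of $\mu$ relative to $\mu'$. The two quoted theorems motivate the criterion and are not used in the proofs.

\section{Optimal kernels for the integrated squared error}
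\label{sec:opt}

\subsection{Main results}

A kernel is \emph{monotone} if it has a density that is nonincreasing along every ray from the origin. No symmetry is required. The \emph{flat kernel} $\sB_d$ is the uniform distribution on the unit ball of $\R^d$, and the \emph{shell kernel} $\sS_d$ is the uniform distribution on its boundary.

\begin{theo}[Monotone kernels]
\label{th:mono}
For every $d\geq1$ and every monotone kernel $\mu$ on $\R^d$, $J(\mu)\geq J(\sB_d)$. Equality holds if and only if $\mu$ is a linear image of $\sB_d$.
\end{theo}

\begin{theo}[General kernels]
\label{th:gen}
For every $d\geq1$, $J$ has a minimizer among all kernels on $\R^d$. It is unique up to linear maps and can be taken rotation invariant. Moreover:
\begin{enumerate}
\item $\sS_d$ is the minimizer if and only if $d\geq5$. In that case every kernel satisfies the sharp inequality
\begin{equation}
J(\mu)\geq J(\sS_d)=\frac{2^{d-3}\,\omega_{d-2}^2}{d^{d/2}\,\omega_{d-1}^3}\,\frac{\Gamma(\frac d2-1)\Gamma(d-2)}{\Gamma(\frac{3d}2-3)}.\label{eq:JS}
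\end{equation}
\item $\sB_d$ is the minimizer if and only if $d=1$.
\item For $d=2,3,4$, the efficiency of $\sB_d$ relative to the minimizer is at least $0.986$, $0.976$ and $0.969$, respectively.
\end{enumerate}
\end{theo}

The optimality of $\sB_1$ is the theorem of \cite{GH91}. The shell is useless for estimation, since the mean of the ISE involves the squared $L^2$ norm of the kernel itself. That norm comes from the diagonal terms of the ISE, which a test removes by centring. The other terms involve only the self-convolution, and for $d\geq2$ the measure $\sS_d*\sS_d$ has the density
\begin{equation}
H_{\sS}(\bu)=\frac{\omega_{d-2}}{\omega_{d-1}^2}\,\frac{1}{\|\bu\|}\Big(1-\frac{\|\bu\|^2}4\Big)^{\frac{d-3}2},\qquad 0<\|\bu\|<2.\label{eq:HS}
\end{equation}
So, for $d\geq5$, the optimal test still gives more weight to closer pairs of observations.

To return to directional-linear kernels, consider two conditions, both assumed by \cite{GCG15}.
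\begin{enumerate}[label=\textbf{A\arabic*}.,ref=\textbf{A\arabic*}]
\item $L$ and $K$ are nonnegative, continuous and bounded, $\lambda_q(L)$ and $b_q(L)$ are finite and positive, and $K$ is a symmetric density with $\mu_2(K)<\infty$.\label{a1}
\item $L$ is nonincreasing.\label{a2}
\end{enumerate}

\begin{coro}[Directional-linear kernels]
\label{co:dl}
Let $q\geq1$.
\begin{enumerate}
\item Under \ref{a1}--\ref{a2}, $\inf J(k_L\otimes K)=J(\sB_q)J(\sB_1)$. This is the value for $L=1_{[0,1]}$ and uniform $K$.
\item Under \ref{a1} alone, and for $q\geq5$, $\inf J(k_L\otimes K)=J(\sS_q)J(\sB_1)$.
\item Over continuous joint kernels $LK$, the infimum is $J(\sB_{q+1})$ in the monotone class and, for $q\geq4$, $J(\sS_{q+1})$ in the whole class. These values are strictly smaller than $J(\sB_q)J(\sB_1)$ and $J(\sS_q)J(\sB_1)$, respectively.
\end{enumerate}
\end{coro}

\subsection{Extensions of Theorems \ref{th:mono} and \ref{th:gen}}

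The theorems apply with $d=q$ to purely directional data, with $d=q_1+q_2$ to data on $\Omega_{q_1}\times\Omega_{q_2}$, and directly to data in $\R^d$. The shell also appears if smoothing is measured by the support of the kernel: by Lemmas \ref{le:dual} and \ref{le:walk}\textit{i}, for $d\geq3$ it minimizes $V$ among probability measures on the closed unit ball.

Criterion \eqref{eq:J} is asymptotic and ignores curvature, so one might expect the optimal shapes to be perturbed at a positive bandwidth. In the case of uniform data on $\Omega_q$, they are not. Describe a rotationally symmetric kernel on $\Omega_q$, $q\geq2$, by the law $\nu$ on $[0,\pi]$ of the angle to its centre. Let $P_{k,q}$ be the Gegenbauer polynomial of degree $k$ and index $(q-1)/2$, scaled so that $P_{k,q}(1)=1$, and let $N_k$ be the dimension of the space of spherical harmonics of degree $k$. Put $a_k(\nu)=\int P_{k,q}(\cos\varphi)\,\nu(d\varphi)$, so that $a_1(\nu)$ is the mean cosine of the kernel. If the kernel has a square integrable density and the data are uniform, orthogonality gives, for every $n$,
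\begin{gather*}
\mathrm{ISE}=\frac1{\omega_qn^2}\sum_{i,j=1}^n\sum_{k\geq1}N_ka_k(\nu)^2P_{k,q}(\bX_i^T\bX_j),\\
\mathbb{V}\mathrm{ar}[\mathrm{ISE}]=\frac{2(n-1)}{\omega_q^2n^3}W(\nu),\qquad W(\nu)=\sum_{k\geq1}N_ka_k(\nu)^4.
\end{gather*}
For any $\nu$ with $W(\nu)<\infty$, the same expression is the variance of the sum over $i\neq j$.

\begin{theo}[Exact optimality at fixed bandwidth]
\label{th:exact}
For each $q\geq2$ there is $\theta_q>0$ such that, for $0<\theta\leq\theta_q$:
\begin{enumerate}
\item The uniform distribution on a cap of angular radius $\theta$ is the unique minimizer of $W$ among kernels whose density on $\Omega_q$ is nonincreasing in the angle and whose mean cosine is at least that of the cap.
\item If $q\geq5$, the ring $\nu=\delta_\theta$ is the unique minimizer of $W$ among all $\nu$ with $a_1(\nu)\geq\cos\theta$.
\end{enumerate}
\end{theo}

\section{Goodness-of-fit test with optimal kernels}
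\label{sec:test}

The optimal kernels are neither continuous nor products, and the ISE is not even defined for the shell. It must therefore be shown that the power \eqref{eq:pow} can be attained with them. Let $d=q+1$ and $H=\mu*\mu$.
\begin{enumerate}[label=\textbf{A\arabic*}.,ref=\textbf{A\arabic*},start=3]
\item $H$ is a compactly supported density on $\R^q\times\R$ of the form $H(\bu,v)=H_0(\|\bu\|,|v|)$, and $\int H^4<\infty$.\label{a3}
\end{enumerate}
This holds for $\sB_d$ in every dimension. By \eqref{eq:HS}, it holds for $\sS_d$ precisely when $d\geq5$, the range in which the shell is optimal. For $w=(\bx,z)$ and $w'=(\by,t)$, set
\[
H_n(w,w')=\frac1{h^qg}H_0\Big(\frac{\|\bx-\by\|}h,\frac{|z-t|}g\Big),\qquad \mathcal{H}_n\varphi(w)=\int_{\Omega_q\times\R}H_n(w,w')\varphi(w')\,dw'.
\]
With $W_i=(\bX_i,Z_i)$ and an estimator $\hat\bt$, the hypothesis $f\in\{f_{\bt}\}$ is rejected for large values of
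\[
T_n=\frac1{n(n-1)}\sum_{i\neq j}H_n(W_i,W_j)-\frac2n\sum_{i=1}^n\mathcal{H}_nf_{\hat\bt}(W_i)+\int f_{\hat\bt}\,\mathcal{H}_nf_{\hat\bt}.
\]
\begin{enumerate}[label=\textbf{A\arabic*}.,ref=\textbf{A\arabic*},start=4]
\item $h\to0$, $g\to0$ and $nh^qg\to\infty$.\label{a4}
\item The sample has density $f_n=f_{\bt_0}+n^{-1/2}(h^qg)^{-1/4}\Delta$, with $f_{\bt_0}$ and $\Delta$ in $L^1\cap L^\infty$.\label{a5}
\item The map $\bt\mapsto f_{\bt}$, from a neighbourhood of $\bt_0\in\R^p$ into $L^1\cap L^\infty$, is twice continuously differentiable, and $\hat\bt-\bt_0=\OP(n^{-1/2})$ under $f_n$.\label{a6}
\end{enumerate}

\begin{theo}[Null distribution and local power]
\label{th:test}
Under \ref{a3}--\ref{a6},
\[
n(h^qg)^{1/2}\,T_n\stackrel{d}{\longrightarrow}\mathcal{N}\big(R(\Delta),\,2R(f_{\bt_0})V(\mu)\big).
\]
\end{theo}

The null hypothesis is the case $\Delta=0$. Since $\bar h^q\bar g=h^qg\{\det\Sigma(\mu)\}^{1/2}$, rejecting when $n(h^qg)^{1/2}T_n>z_\alpha\{2R(f_{\hat\bt})V(\mu)\}^{1/2}$ gives asymptotic level $\alpha$ and the power \eqref{eq:pow}. In particular, for $q\geq4$, the test built on \eqref{eq:HS} maximizes \eqref{eq:pow} over all kernels, simultaneously for all $f_0$ and $\Delta$. This optimality concerns fixed directions $\Delta$; alternatives that oscillate on the scale of the bandwidth are not covered.

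\section{Efficiency comparison}
\label{sec:eff}

The product of the von Mises kernel $L(r)=e^{-r}$ and the normal kernel corresponds to the standard normal law $\sN_d$, for which $J(\sN_d)=(8\pi)^{-d/2}$. Table \ref{tab} shows that its loss is moderate in low dimensions.

\begin{table}[h]
\centering
\begin{tabular}{l|cccccc}
\toprule
$d$ & 1 & 2 & 3 & 4 & 5 & 6\\
\midrule
$J(\sB_d)/J(\sN_d)$ & 0.965 & 0.919 & 0.871 & 0.823 & 0.776 & 0.730\\
$J(\sS_d)/J(\sN_d)$ & $\infty$ & $\infty$ & 0.965 & 0.811 & 0.738 & 0.683\\
\bottomrule
\end{tabular}
\caption{\small Limit variances relative to the von Mises--normal kernel at equal bias, from \eqref{eq:VB} and from the formula in \eqref{eq:JS}, which is valid for $d\geq3$.\label{tab}}
\end{table}

The loss becomes severe as the dimension grows.

\begin{coro}[Large dimension]
\label{co:large}
As $d\to\infty$,
\[
\frac{J(\sS_d)}{J(\sN_d)}\sim\frac{27\sqrt6}{64}\Big(\frac{64}{27e}\Big)^{d/2},\qquad \frac{J(\sB_d)}{J(\sS_d)}\longrightarrow\frac{256}{81e}.
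\]
\end{coro}

Since $64/(27e)\approx0.872$, the efficiency of the von Mises--normal kernel tends to zero exponentially fast. The efficiency of the flat kernel tends to $9\sqrt e/16\approx0.927$, which measures the limiting cost of requiring monotonicity.

\appendix

\section{Proofs of the main results}
\label{ap:main}

For $d\geq3$, let $p_d(\|\bu\|^2)$ be the density of $\sS_d*\sS_d*\sS_d$. For $d\geq1$, let $\psi_d(\|\bu\|^2)$ be the density of $\sB_d*\sB_d*\sB_d$. Let $T\sim\mathrm{Beta}(d/2,1)$ be the squared norm of a vector with law $\sB_d$, so that $\E T=d/(d+2)$. Finally, let $\Psi_d(t)=\E\psi_d(tT)$, the average of $\psi_d(\|\cdot\|^2)$ over the ball of radius $\sqrt t$.

\subsection{Optimal kernels}

\begin{proof}[Proof of Theorem \ref{th:mono}]
Linear maps preserve monotonicity and $J$, so assume that $\Sigma(\mu)=\Sigma(\sB_d)$ and $V(\mu)<\infty$. The average of $\mu$ over all rotations has a radial nonincreasing density. By the layer cake formula, it is a mixture of uniform laws on centred balls of random radius $\rho$, and comparing second moments gives $\E\rho^2=1$. The function $\Psi_d$ is convex by Lemma \ref{le:flat}, so
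\[
\int\psi_d(\|\bu\|^2)\,\mu(d\bu)=\E\Psi_d(\rho^2)\geq\Psi_d(1)=\int\psi_d(\|\bu\|^2)\,\sB_d(d\bu).
\]
Lemma \ref{le:dual}\textit{i} gives $V(\mu)\geq V(\sB_d)$, with equality only for $\mu=\sB_d$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:gen}]
\textit{Existence and uniqueness.} The probability measures with $\int\|\bu\|^2d\mu\leq1$ form a convex and weakly compact set. On it, $V$ is lower semicontinuous by Fatou's lemma, and strictly convex where finite. Hence it has a unique minimizer $\mu^*$, which is necessarily rotation invariant. A dilation by $\lambda$ multiplies $V$ by $\lambda^{-d}$, so the constraint is active and $\Sigma(\mu^*)=\bI_d/d$. Every kernel has a linear image with this second moment matrix, which proves the first assertions.

\textit{The shell for $d\geq5$.} The cosine between two independent vectors with law $\sS_d$ has density $(\omega_{d-2}/\omega_{d-1})(1-c^2)^{(d-3)/2}$, and their sum has squared norm $2+2c$. This gives \eqref{eq:HS}. Integrating its square gives the value of $J(\sS_d)$ in \eqref{eq:JS} for $d\geq3$. If $d\geq5$ and $\Sigma(\mu)=\bI_d/d$, then by Lemma \ref{le:walk}\textit{ii},
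\[
\int p_d(\|\bu\|^2)\,\mu(d\bu)\geq p_d(1)\int\Big\{1-\frac d8(\|\bu\|^2-1)\Big\}\mu(d\bu)=p_d(1).
\]
Lemma \ref{le:dual}\textit{i} now gives $V(\mu)\geq V(\sS_d)$.

\textit{The negative statements.} We have $J(\sS_1)=J(\sS_2)=\infty$ and, by the value of $V(\sB_3)$ in the proof of Lemma \ref{le:gap},
\[
J(\sS_3)=3^{-3/2}/(8\pi)>5^{-3/2}\cdot17/(70\pi)=J(\sB_3).
\]
It remains to exclude $\mu_0=\sS_4$, and $\mu_0=\sB_d$ with $d\geq2$. Let $\psi$ be the density of $\mu_0*\mu_0*\mu_0$. It suffices to find a rotation invariant $\mu$ with $\Sigma(\mu)=\Sigma(\mu_0)$ and $\int\psi\,d\mu<\int\psi\,d\mu_0$. Indeed, $\psi$ is bounded and continuous, so convolving $\mu$ with a narrow normal law and rescaling preserves these properties and makes $V(\mu)$ finite. Lemma \ref{le:dual}\textit{ii} then applies.

For $\sB_d$, take the uniform law on the sphere of squared radius $\E T$. Strict convexity (Lemma \ref{le:flat}) gives $\psi_d(\E T)<\E\psi_d(T)$. For $\sS_4$, let $\|\bu\|^2$ be $0$ with probability $\varepsilon$ and $(1-\varepsilon)^{-1}$ otherwise. By \eqref{eq:slope} and \eqref{eq:vals},
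\[
\frac1{p_4(1)}\int p_4(\|\bu\|^2)\,\mu(d\bu)=1+\varepsilon\Big(\frac{\sqrt3\,\pi}4-\frac32\Big)+o(\varepsilon).
\]
This is less than one for small $\varepsilon$, because $\pi<2\sqrt3$.

\textit{The flat kernel for $d\leq4$.} Let $\Sigma(\mu)=\Sigma(\sB_d)$. By convexity of $\psi_d$ and \eqref{eq:holder},
\[
\psi_d(\E T)\leq\int\psi_d(\|\bu\|^2)\,\mu(d\bu)\leq V(\mu)^{1/4}V(\sB_d)^{3/4}.
\]
Thus $\{J(\mu)/J(\sB_d)\}^{1/2}\geq(1-\eta_d)^2$, where $\eta_d=1-\psi_d(\E T)/V(\sB_d)$. Lemma \ref{le:gap} yields \textit{iii} and the optimality of $\sB_1$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{co:dl}]
The lower bounds follow from Theorems \ref{th:mono} and \ref{th:gen} and the multiplicativity of $J$. To approach them, convolve the flat or shell kernel with a smooth, radial, nonincreasing density whose support shrinks to the origin. This does not increase $V$, the matrices $\Sigma$ converge, and the result is smooth, radial and compactly supported. In the flat case it is also nonincreasing. The strict inequalities in \textit{iii} follow from uniqueness, since neither $\sB_q\otimes\sB_1$ nor $\sS_q\otimes\sB_1$ is a linear image of the corresponding minimizer.
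\end{proof}

\begin{proof}[Proof of Theorem \ref{th:exact}]
For \textit{i}, let $\nu_\varphi$ be the cap of radius $\varphi$, $\kappa=q+2$ and $G=\Psi_q$. For \textit{ii}, let $\nu_\varphi=\delta_\varphi$, $\kappa=q$ and $G=p_q$. In both cases the competitors are mixtures of the $\nu_\varphi$. Define
\[
G_\theta(r)=\theta^q\sum_{k\geq0}N_k\,a_k(\nu_\theta)^3a_k(\nu_{r\theta}),\qquad 0\leq r\leq\pi/\theta.
\]

\textit{Convergence of $G_\theta$.} For rings, $a_k(\nu_\varphi)=P_{k,q}(\cos\varphi)$. For caps and $k\geq1$, the Gegenbauer equation and the identity $P_{k,q}'=q^{-1}k(k+q-1)P_{k-1,q+2}$ give
\[
a_k(\nu_\varphi)=\frac{\sin^q\varphi}{q\int_0^\varphi\sin^{q-1}u\,du}\,P_{k-1,q+2}(\cos\varphi).
\]
The first factor is even and analytic near zero, where it equals one. We use two facts from \citet[Theorems 8.1.1 and 7.32.2]{Sze75}. For $m\geq2$, $P_{k,m}(\cos(x/k))\to\Lambda_m(x)$ locally uniformly in complex $x$, with $\Lambda_m$ as in \eqref{eq:four}. Also, $|P_{k,m}(\cos\varphi)|\leq C(1+k\varphi)^{-(m-1)/2}$ on $[0,\pi/2]$. The first fact shows that $a_k(\nu_{r\theta})\to\Lambda_\kappa(r\xi)$ in $C^2[0,4]$, as functions of $r$, when $\theta\to0$ and $k\theta\to\xi>0$. The second, with the identity for $P'_{k,q}$, gives
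\[
|\partial_r^ja_k(\nu_{r\theta})|\leq C(1+k\theta)^{j-(\kappa-1)/2},\qquad j\leq2,\quad \tfrac12\leq r\leq2,\quad\theta\leq\tfrac\pi4.
\]
In addition, $|a_k|\leq1$ and $N_k\sim2k^{q-1}/(q-1)!$. Write $G_\theta$ as an integral over $\xi>0$, with $k=\lfloor\xi/\theta\rfloor$. The integrand has norm at most $C(1+\xi)^{q-1-3(\kappa-1)/2}$ in $C[0,4]$, and at most $C(1+\xi)^{q+1-2(\kappa-1)}$ in $C^2[\frac12,2]$. In both cases of the theorem these exponents are at most $-2$. By dominated convergence and \eqref{eq:four}, $G_\theta(r)\to cG(r^2)$ in both spaces, for a constant $c>0$.

The same bounds show that $\sum_kN_ka_k(\nu_\theta)^3P_{k,q}(\cos\varphi)$ converges uniformly. Its sum is the density, relative to the uniform law, of the threefold spherical convolution of $\nu_\theta$. Hence $G_\theta\geq0$.

\textit{A supporting line.} The function $m(\varphi)=1-a_1(\nu_\varphi)$ is increasing on $[0,\pi]$. Near zero it is even and analytic, with $m(0)=0<m''(0)$. So $\tau_\theta(r)=m(r\theta)/m(\theta)\to r^2$ in $C^2[0,4]$. Put
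\[
D_\theta(r)=G_\theta(r)-G_\theta(1)-\lambda_\theta\{\tau_\theta(r)-1\},\qquad\lambda_\theta=G_\theta'(1)/\tau_\theta'(1).
\]
Then $D_\theta(1)=D_\theta'(1)=0$ and, by \eqref{eq:slope}, $\lambda_\theta\to-cqG(1)/8<0$. By Lemmas \ref{le:walk} and \ref{le:flat}, the limit of $D_\theta$ is positive on $[0,4]\setminus\{1\}$ and has a positive second derivative at one. Therefore, for small $\theta$, $D_\theta$ is convex on a fixed neighbourhood of one and positive on the rest of $[0,4]$. For $r\geq4$,
\[
D_\theta(r)\geq-G_\theta(1)-\lambda_\theta\{\tau_\theta(4)-1\}\longrightarrow cG(1)(15q/8-1)>0.
\]
Thus there is $\theta_q>0$ such that $\lambda_\theta<0$ and $D_\theta\geq0$ on $[0,\pi/\theta]$ whenever $\theta\leq\theta_q$.

\textit{Conclusion.} Let $\nu=\int\nu_\varphi\,\Pi(d\varphi)$ be a competitor, so that $\int m\,d\Pi\leq m(\theta)$. Integrating $D_\theta(\varphi/\theta)\geq0$ with respect to $\Pi$ gives
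\[
\sum_{k\geq1}N_ka_k(\nu_\theta)^3a_k(\nu)\geq W(\nu_\theta).
\]
By H\"older's inequality $W(\nu)\geq W(\nu_\theta)$. Equality forces $a_k(\nu)=a_k(\nu_\theta)$ for all $k$, that is, $\nu=\nu_\theta$.
\end{proof}

\subsection{Goodness-of-fit test}

\begin{proof}[Proof of Theorem \ref{th:test}]
Write $v=h^qg$, $\varepsilon_n=n^{-1/2}v^{-1/4}$ and $f_0=f_{\bt_0}$, and let $\langle\cdot,\cdot\rangle$ be the $L^2$ inner product. Then $\varepsilon_n\to0$ and $n^{-1/2}=o(\varepsilon_n)$. In terms of $\rho=\|\bx-\by\|$, the area element of $\Omega_q$ is $\omega_{q-1}\rho^{q-1}(1-\rho^2/4)^{q/2-1}d\rho$. Since $H$ has compact support,
\begin{equation}
\int H_n(w,w')^j\,dw'=v^{1-j}\{1+o(1)\}\int H^j,\qquad j=1,2,4,\label{eq:mom}
\end{equation}
and the left side does not depend on $w$. So $H_n$ and $vH_n^2/R(H)$ are symmetric and nonnegative, with mass tending to one and support shrinking to the diagonal. The associated integral operators are uniformly bounded on $L^2$ and $L^\infty$. They converge to the identity on continuous compactly supported functions, hence strongly on $L^2$. It follows that
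\begin{equation}
\langle\Delta,\mathcal{H}_n\Delta\rangle\to R(\Delta),\qquad v\,\E H_n(W_1,W_2)^2\to R(H)R(f_0).\label{eq:lim}
\end{equation}

Let $T_n^0$ be the statistic with $f_0$ in place of $f_{\hat\bt}$, and let
\[
\tilde H_n(w,w')=H_n(w,w')-\mathcal{H}_nf_n(w)-\mathcal{H}_nf_n(w')+\langle f_n,\mathcal{H}_nf_n\rangle.
\]
Substituting $f_0=f_n-\varepsilon_n\Delta$ gives
\[
T_n^0=\frac2{n(n-1)}\sum_{i<j}\tilde H_n(W_i,W_j)+\frac{2\varepsilon_n}n\sum_{i=1}^n\{\mathcal{H}_n\Delta(W_i)-\E\mathcal{H}_n\Delta(W_i)\}+\varepsilon_n^2\langle\Delta,\mathcal{H}_n\Delta\rangle.
\]
The second term is $\OP(\varepsilon_nn^{-1/2})=o_{\mathbb{P}}(\varepsilon_n^2)$, and the first is a degenerate $U$-statistic. Put $\Gamma_n(w,w')=\E[\tilde H_n(w,W_1)\tilde H_n(w',W_1)]$. Theorem 1 of \cite{Hall84} states that $\sum_{i<j}\tilde H_n(W_i,W_j)$ is asymptotically normal, with mean zero and variance $\frac12n^2\E\tilde H_n^2$, provided that
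\begin{equation}
\big(\E\Gamma_n^2+n^{-1}\E\tilde H_n^4\big)\big/\big(\E\tilde H_n^2\big)^2\to0,\label{eq:hall}
\end{equation}
all functions being evaluated at $(W_1,W_2)$. It applies although $f_n$ varies with $n$, since the $W_i$ can be written as functions of a fixed sequence of uniform variables.

Now $\tilde H_n-H_n$ is uniformly bounded. By \eqref{eq:mom} and \eqref{eq:lim}, $v\E\tilde H_n^2\to R(H)R(f_0)$ and $\E\tilde H_n^4=\mathcal{O}(v^{-3})$. Up to a bounded term, $\Gamma_n(w,w')$ equals $\int H_n(w,\cdot)H_n(w',\cdot)f_n$. This quantity is nonnegative, is $\mathcal{O}(v^{-1})$ by the Cauchy--Schwarz inequality, and has expectation $\int(\mathcal{H}_nf_n)^2f_n=\mathcal{O}(1)$. Hence $\E\Gamma_n^2=\mathcal{O}(v^{-1})$, and the ratio in \eqref{eq:hall} is $\mathcal{O}(v+(nv)^{-1})\to0$. As $R(H)=V(\mu)$, $\varepsilon_n^{-2}T_n^0$ has the stated limit.

Finally, let $e_n=f_{\hat\bt}-f_0$. By \ref{a6}, $e_n=(\hat\bt-\bt_0)^T\dot f+\OP(n^{-1})$ in $L^1\cap L^\infty$, where $\dot f$ is the derivative at $\bt_0$. Therefore
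\[
T_n-T_n^0=-2\Big\{\frac1n\sum_{i=1}^n\mathcal{H}_ne_n(W_i)-\langle f_0,\mathcal{H}_ne_n\rangle\Big\}+\langle e_n,\mathcal{H}_ne_n\rangle=\OP(n^{-1}+n^{-1/2}\varepsilon_n),
\]
which is $o_{\mathbb{P}}(\varepsilon_n^2)$.
\end{proof}

\subsection{Efficiency comparison}

\begin{proof}[Proof of Corollary \ref{co:large}]
Stirling's formula gives $\omega_{d-2}^2/\omega_{d-1}^2\sim d/(2\pi)$,
\[
\frac1{\omega_{d-1}}\sim\Big(\frac\pi d\Big)^{\frac12}\Big(\frac d{2\pi e}\Big)^{\frac d2},\qquad\frac{\Gamma(\frac d2-1)\Gamma(d-2)}{\Gamma(\frac{3d}2-3)}\sim\frac{243}8\Big(\frac{8\pi}{27d}\Big)^{\frac12}\Big(\frac4{27}\Big)^{\frac d2}.
\]
Inserting these in \eqref{eq:JS} proves the first claim. For the second, put $D=d+2$ and let $Y$ be standard exponential. By \eqref{eq:VB} and $p_D(1)=V(\sS_D)$,
\[
J(\sB_d)=8\pi J(\sS_D)\,\E\big[p_D(e^{-2Y/D})/p_D(1)\big].
\]
In \eqref{eq:hyp}, $1\leq F(z)\leq F(1)$, and $F(1)\to1$ as the dimension grows, by Gauss's summation formula. Hence the ratio in brackets tends to $e^{Y/4}$ and is at most $\frac43e^{Y/4}$. Its expectation tends to $4/3$, while $8\pi J(\sS_{d+2})/J(\sS_d)\to64/(27e)$ by the first claim.
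\end{proof}

\section{Technical lemmas}
\label{ap:lem}

\subsection{Duality}

\begin{lem}
\label{le:dual}
Let $\mu_0$ be a symmetric probability measure on $\R^d$ with $V(\mu_0)<\infty$, such that $\mu_0*\mu_0*\mu_0$ has a bounded continuous density $\psi$. Then $\int\psi\,d\mu_0=V(\mu_0)$ and, for every probability measure $\mu$ with $V(\mu)<\infty$,
\begin{equation}
\int\psi\,d\mu\leq V(\mu)^{1/4}V(\mu_0)^{3/4}.\label{eq:holder}
\end{equation}
Moreover:
\begin{enumerate}
\item If $\int\psi\,d\mu\geq\int\psi\,d\mu_0$, then $V(\mu)\geq V(\mu_0)$, with equality only if $\mu=\mu_0$.
\item If $\int\psi\,d\mu<\int\psi\,d\mu_0$, then $V((1-\varepsilon)\mu_0+\varepsilon\mu)<V(\mu_0)$ for small $\varepsilon>0$.
\end{enumerate}
\end{lem}

\begin{proof}
The function $\hat\mu_0$ is real, and $\hat\mu\hat\mu_0^3$ is integrable by H\"older's inequality. Convolve $\psi$ with a normal density, apply Fourier inversion and let the variance tend to zero. This yields
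\[
\int\psi\,d\mu=(2\pi)^{-d}\int\hat\mu_0^3\,\mathrm{Re}\,\hat\mu.
\]
Taking $\mu=\mu_0$ gives the first claim, and H\"older's inequality gives \eqref{eq:holder} and the inequality in \textit{i}. Equality there requires $|\hat\mu|=|\hat\mu_0|$ and $\hat\mu\hat\mu_0^3\geq0$ almost everywhere, so $\hat\mu=\hat\mu_0$. For \textit{ii}, the derivative at $\varepsilon=0$ is $4\int\psi\,d(\mu-\mu_0)$.
\end{proof}

\subsection{Threefold convolutions}

Theorem 4.5 of \cite{BSV16} gives the density of the distance travelled in three uniform unit steps. Dividing by the area of the sphere, it states that, for a constant $C_d>0$ and $0\leq t\leq9$,
\begin{equation}
p_d(t)=C_d\,\frac{(9-t)^{d-2}}{3+t}\,F(z),\qquad F={}_2F_1\big(\tfrac13,\tfrac23;\tfrac d2;\cdot\big),\qquad z=\frac{t(9-t)^2}{(3+t)^3}.\label{eq:hyp}
\end{equation}
Here $0\leq z\leq1$, with $z=1$ only at $t=1$. The series $F$ has positive coefficients, and $F(1)<\infty$ for $d\geq3$. So $p_d$ is continuous on $[0,\infty)$, positive on $[0,9)$, zero afterwards, and analytic on $[0,1)$ and $(1,9)$.

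Let $\Lambda_d(\xi)=\Gamma(d/2)(2/\xi)^{d/2-1}\mathrm{J}_{d/2-1}(\xi)$, with $\mathrm{J}$ the Bessel function. This is the radial profile of the characteristic function of $\sS_d$, and $\Lambda_{d+2}$ is that of $\sB_d$. With $c_d=(2\pi)^{-d}\omega_{d-1}$, Fourier inversion gives
\begin{equation}
\begin{aligned}
p_d(r^2)&=c_d\int_0^\infty\Lambda_d(\xi)^3\Lambda_d(r\xi)\,\xi^{d-1}d\xi,&&d\geq4,\\
\Psi_d(r^2)&=c_d\int_0^\infty\Lambda_{d+2}(\xi)^3\Lambda_{d+2}(r\xi)\,\xi^{d-1}d\xi,&&d\geq1.
\end{aligned}\label{eq:four}
\end{equation}
Since $\Lambda_d$ and its derivatives are $\mathcal{O}(\xi^{-(d-1)/2})$, $p_d$ is $C^1$ on $(0,\infty)$ for $d\geq4$ and $C^2$ for $d\geq5$. Differentiating at $r=1$ and integrating by parts,
\begin{equation}
p_d'(1)=-\frac d8\,p_d(1)\quad(d\geq4),\qquad\Psi_d'(1)=-\frac d8\,\Psi_d(1)\quad(d\geq1).\label{eq:slope}
\end{equation}
The first identity is equivalent to (19) of \cite{BSV16} for three steps. Also, $p_d(1)=V(\sS_d)$ by Lemma \ref{le:dual}, and $p_d(0)$ is the value of \eqref{eq:HS} at a unit vector. In particular,
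\begin{equation}
p_4(0)=\frac{\sqrt3}{2\pi^3},\qquad p_4(1)=\frac2{\pi^4},\qquad p_5(0)=\frac{27}{128\pi^2},\qquad p_6(0)=\frac{\sqrt3}{\pi^4}.\label{eq:vals}
\end{equation}

The next lemma is the main step in the proofs of Theorems \ref{th:mono} and \ref{th:gen}.

\begin{lem}
\label{le:walk}
The three-step density has the following properties.
\begin{enumerate}
\item For $d\geq3$, $p_d$ is nonincreasing. It is constant on $[0,1]$ for $d=3$, and strictly decreasing on $[0,9]$ for $d\geq4$.
\item For $d\geq5$, $p_d''(1)>0$ and $p_d(t)>p_d(1)\{1-\frac d8(t-1)\}$ for all $t\geq0$, $t\neq1$.
\end{enumerate}
\end{lem}

\begin{proof}
Put $t=1+4s$, with $-\frac14\leq s\leq2$, and $y(s)=p_d(t)/p_d(1)$. Then
\begin{equation}
y=\frac{(1-s/2)^{d-2}}{1+s}\,\frac{F(z)}{F(1)},\qquad z=1-\frac{27s^2}{4(1+s)^3},\qquad z'=-\frac{27s(2-s)}{4(1+s)^4}.\label{eq:y}
\end{equation}
For $u(s)=F(z(s))$, the hypergeometric equation $z(1-z)F''+(\frac d2-2z)F'-\frac29F=0$ becomes
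\[
u''+\Big(\frac{2d}{1+4s}-\frac{d-3}s-\frac{d-1}{2-s}-\frac2{1+s}\Big)u'-\frac{6u}{(1+s)^2(1+4s)}=0.
\]
Since $u$ is proportional to $(1+s)(2-s)^{2-d}y$, we obtain on $[-\frac14,2)\setminus\{0\}$
\begin{equation}
s\,a\,y''=b\,y'+c\,y,\label{eq:ode}
\end{equation}
where
\begin{gather*}
a=(1+4s)(2-s),\qquad b=2\{d-3+(d-9)s-3(d-4)s^2\},\\
c=(d-3)\{d+2(d-4)s\}.
\end{gather*}
Note that $a>0$ on $(-\frac14,2)$, $a(-\frac14)=0$ and $b(-\frac14)=9d/8$.

\textit{Proof of i.} On $[0,2]$ both factors of $y$ in \eqref{eq:y} decrease. For $d=3$, $p_3=1/(8\pi)$ on $[0,1]$ \citep[Example 2.12]{BSV16}. For $d\geq4$, $c>0$ on $[-\frac14,0]$, so \eqref{eq:ode} gives $y'(-\frac14)<0$. At a first zero of $y'$ in $(-\frac14,0)$ we would have $y''\geq0$, whereas \eqref{eq:ode} gives $y''=cy/(sa)<0$. Hence $y'<0$ on $[-\frac14,0)$.

\textit{Proof of ii.} By \eqref{eq:slope}, the tangent to $y$ at zero is $\ell(s)=1-ds/2$. We must show that $y>\ell$ for $s\neq0$. This is clear for $s\geq2/d$. Expanding the products,
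\[
b\ell'+c\ell=-sQ,\qquad Q(s)=\tfrac12(d^3-5d^2+10d-48)+d(d-4)(d-6)s.
\]
Let $w=\ell y'-\ell'y$, so that $w(0)=0$, $w'=\ell y''$ and $(\ell/y)'=-w/y^2$. By \eqref{eq:ode},
\begin{equation}
s\,a\,w'=b\,w-s\,Q\,y.\label{eq:w}
\end{equation}
Dividing by $s$ and letting $s\to0$ gives $y''(0)=w'(0)=Q(0)/\{2(d-4)\}$, which is positive for $d\geq5$. Equation \eqref{eq:w} also shows that $w'<0$ at every zero $s\in(-\frac14,2)\setminus\{0\}$ of $w$ at which $Q>0$.

Consider first $s<0$. The linear function $Q$ is positive on $[-\frac14,0]$, because $Q(0)>0$ and $Q(-\frac14)=(d^3-4d-96)/4>0$. By \eqref{eq:w}, $w(-\frac14)<0$. A first zero of $w$ in $(-\frac14,0)$ would have $w'\geq0$, which is impossible. So $w<0$, and $\ell/y$ increases strictly to its value one at $s=0$.

Next let $0<s<2/d$ and $d\geq6$. Then $Q>0$ and $w(2/d)=\frac d2y(2/d)>0$. A last zero of $w$ in $(0,2/d)$ would have $w'\geq0$, which is again impossible. So $w>0$, and $\ell/y$ decreases strictly from one.

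Finally let $0<s<2/5$ and $d=5$. Gauss's summation formula gives $F'(1)/F(1)=4/9$. Since $F$ is convex, $F(z)/F(1)\geq1-\frac49(1-z)=(1+3s+s^3)/(1+s)^3$. Therefore
\begin{align*}
(1+s)^4(y-\ell)&\geq\Big(1-\frac s2\Big)^3(1+3s+s^3)-\Big(1-\frac{5s}2\Big)(1+s)^4\\
&=\frac{s^2}8\,(2+113s+57s^2+26s^3-s^4)>0.\qedhere
\end{align*}
\end{proof}

Balls are reduced to spheres in two more dimensions by Archimedes' projection, a device used for sums of random vectors by \cite{KK01}.

\begin{lem}
\label{le:flat}
For $d\geq1$, $\psi_d(t)=\pi\int_t^\infty p_{d+2}(u)\,du$, the functions $\psi_d$ and $\Psi_d$ are convex, and
\begin{equation}
V(\sB_d)=4\pi\int_0^1u^{d/2}p_{d+2}(u)\,du.\label{eq:VB}
\end{equation}
For $d\geq2$, $\psi_d$ is strictly convex on $[0,9]$, $\Psi_d$ is $C^2$ on $(0,\infty)$ and $\Psi_d''(1)>0$.
\end{lem}

\begin{proof}
The first $d$ coordinates of a vector with law $\sS_{d+2}$ have law $\sB_d$. Hence $\psi_d(t)=\int_{\R^2}p_{d+2}(t+\|\mathbf v\|^2)\,d\mathbf v$, which is the stated formula. The convexity claims for $\psi_d$ follow from Lemma \ref{le:walk}\textit{i}, and $\Psi_d$ is an average of convex functions. Moreover,
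\[
\Psi_d'(t)=-\pi\,\E[Tp_{d+2}(tT)]=-\frac{\pi d}2\,t^{-\frac d2-1}\int_0^tu^{d/2}p_{d+2}(u)\,du.
\]
Together with \eqref{eq:slope} and $\Psi_d(1)=V(\sB_d)$, this gives \eqref{eq:VB}. Differentiating once more,
\[
\Psi_d''(1)=\frac{\pi d(d+2)}4\int_0^1u^{d/2}\{p_{d+2}(u)-p_{d+2}(1)\}\,du,
\]
which is positive for $d\geq2$.
\end{proof}

\begin{lem}
\label{le:gap}
Let $\eta_d=1-\psi_d(\E T)/V(\sB_d)$. Then $\eta_1=0$, $\eta_2<0.0067$, $\eta_3=197/17000$ and $\eta_4<0.0154$.
\end{lem}

\begin{proof}
We have $\eta_dV(\sB_d)=\E\psi_d(T)-\psi_d(\E T)$. This vanishes for $d=1$, since $\psi_1$ is linear on $[0,1]$. By \eqref{eq:VB}, $V(\sB_d)$ equals $4d/\omega_{d-1}$ times the probability that three unit steps in $\R^{d+2}$ end in the unit ball. These probabilities are given in Example 2.3 of \cite{BSV16}, and yield
\[
V(\sB_2)=\frac1\pi\Big(1-\frac{16}{3\pi^2}\Big)>0.1463,\qquad V(\sB_4)=\frac2{\pi^2}\Big(1-\frac{1024}{135\pi^2}\Big)>0.0469.
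\]
The finite singular points of \eqref{eq:ode} are $t=0,1,9$, so $p_{d+2}(t)=p_{d+2}(0)\sum_{k\geq0}v_k(t/9)^k$ on $[0,1)$. With $\beta=d/2$, $v_{-1}=0$ and $v_0=1$, that equation gives
\[
(k+1)(k+\beta+1)v_{k+1}=\{10k^2+10(1-\beta)k+3-5\beta-2\beta^2\}v_k-9(k-\beta)(k-2\beta)v_{k-1},
\]
as in Example 2.16 of \cite{BSV16}. Put $e_k=\{\E T^{k+1}-(\E T)^{k+1}\}/(k+1)\geq0$. By Lemma \ref{le:flat},
\[
\eta_dV(\sB_d)=-\pi p_{d+2}(0)\sum_{k\geq1}9^{-k}v_ke_k.
\]
For $d=2$ and $k\geq2$, and for $d=4$ and $k\geq4$, the coefficient in braces is at least the sum of the nonnegative numbers $(k+1)(k+\beta+1)$ and $9(k-\beta)(k-2\beta)$. In these ranges, $v_k/v_{k-1}\geq1$ therefore implies $v_{k+1}/v_k\geq1$.

For $d=2$, $v_1=v_2=-2$, so $v_k<0$ for all $k\geq1$. Also $e_1=e_2=\frac1{24}$, $e_3=\frac{11}{320}$ and $e_k\leq\frac1{30}$ for $k\geq4$. Hence, by \eqref{eq:vals},
\[
\eta_2V(\sB_2)\leq\frac\pi{24}\{p_4(0)-p_4(1)\}<0.00097.
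\]
For $d=3$ the series terminates: $p_5(t)=p_5(0)(105-42t+t^2)/105$ on $[0,1]$. So $V(\sB_3)=17/(70\pi)$ by \eqref{eq:VB}. With $e_1=\frac6{175}$ and $e_2=\frac{44}{1125}$, we get $\eta_3=\frac9{1088}(42e_1-e_2)=\frac{197}{17000}$.

For $d=4$, $(v_1,v_2,v_3,v_4)=(-5,6,2,6)$, so $v_k>0$ for all $k\geq2$. With $e_1=\frac1{36}$ and $e_2=\frac{14}{405}$,
\[
\eta_4V(\sB_4)\leq\frac{\sqrt3}{\pi^3}\Big(\frac5{324}-\frac{28}{10935}\Big)<0.00072.\qedhere
\]
\end{proof}

\end{document}
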